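# Distributed optimization with Markovian switching targets and noisy local gradients: the optimal mean-square error without side communication

Claude

*Autonomous unpublished manuscript*

**Abstract** A network of agents tracks a minimizer that switches with probability of order $\varepsilon$ per step, and each agent observes only its own noisy gradient component. For the gradient algorithm with step size $\mu$, Xie et al. stated the mean-square error bound $O(\mu+\varepsilon+\varepsilon^2/\mu)$. We show that this bound is false and that the best step size gives order $\sqrt\varepsilon$. We then determine the best error of any protocol with the same observations. Suppose that the network is fixed and connected, the loads are generic, and the marginal noise log-densities are quadratic plus Lipschitz. Then the optimal long-run error is $(\Gamma+o(1))\varepsilon\log(1/\varepsilon)$, where $\Gamma$ is given by a deterministic problem in which agents signal through their decisions. The upper bound holds for every zero-mean i.i.d. noise with finite covariance. It is approached, after a start-up phase, by protocols that know the network, the noise marginals, $\varepsilon$ and a bound on the optima, but neither the loads nor the generator of the chain.

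**Keywords** distributed optimization, Markovian switching target, noisy observation, implicit communication, DC microgrid

## 1 Introduction

Power balancing in a DC microgrid leads to a quadratic program whose solution moves with the loads. Xie et al. [1] modeled the loads by a Markov chain with transition matrix $I+\varepsilon Q$ and let every line follow its own noisy gradient. Their main error estimate [1, Theorem 2], which follows the analysis of [2], is
$$\mathbb E\|e_k\|^2=O(\mu+\varepsilon+\varepsilon^2/\mu)\quad\text{for large }k. \tag{1}$$
With $\mu=\varepsilon$ this would give an error $O(\varepsilon)$.

For a single observer who knows the model, the optimal filtering error has order $\varepsilon\log(1/\varepsilon)$. Khasminskii and Zeitouni [3] found the constant for the error probability, and Golubev [4] found it for square loss. Gafni et al. [5] obtained logarithmic regret per change for one learner with unknown means. Limits for decentralized inference, such as [6], concern agents that exchange messages. In [1], however, the gradient noise is attributed to communication itself, and the algorithm uses nothing beyond the noisy gradient. An agent can then inform a neighbor only by moving its own decision, which adds to the error. Such signaling problems go back to Witsenhausen [7]. We know of no earlier determination of the optimal tracking error in this setting.

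The contributions are as follows.

(1) The exact steady-state error of the gradient algorithm is computed. It disproves (1).

(2) For generic loads and any i.i.d. noise with finite covariance, the error is reduced from order $\sqrt\varepsilon$ to $(\Gamma+\eta)\varepsilon\log(1/\varepsilon)$, for any $\eta>0$, with no additional observations. The protocol needs more design information than the gradient algorithm (Section 3).

(3) For a noise class that includes Gaussian, Laplace and finite-variance Student laws, no protocol beats $\Gamma$, even with full knowledge of the model.

(4) For Gaussian noise, $\Gamma$ is expressed through semidefinite programs.

Several ideas are borrowed. Cost minimization under information constraints appears in Graves and Lai [8], and the change of measure adapts the argument of Lai [9]. The evidence test is of the type studied in [10]. Sending bits through actions is used for multi-player bandits in [11], and the reset rule is self-stabilizing in the sense of [12].

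Section 2 formulates the problem and Section 3 describes the protocol. Section 4 treats the step-size tradeoff, Section 5 states the main results, and Section 6 gives examples. Section 7 concludes. The proofs are in the appendixes.

## 2 Problem formulation

Write $L=\log(1/\varepsilon)$. Throughout, $\varepsilon$ is small, and $C,c$ are positive constants independent of $\varepsilon$ and of time.

### 2.1 Performance index and observations

As in [1], the line currents $x\in\mathbb R^m$ should minimize
$$\tfrac12\big(x^{\mathrm T}Sx+(Ax+\ell)^{\mathrm T}R(Ax+\ell)\big),$$
where $S,R$ are positive diagonal, $A$ has full column rank and $\ell$ is the load. Put $M=S+A^{\mathrm T}RA$ and $B=A^{\mathrm T}R$. Let $\lambda_{\min},\lambda_{\max}$ be the extreme eigenvalues of $M$.

The load at time $k$ is $\ell(\alpha_k)$. Define $b(i)=B\ell(i)$, $x^*(i)=-M^{-1}b(i)$ and $e_k=x_k-x^*(\alpha_k)$. The noisy gradient is
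$$g_k=Mx_k+b(\alpha_k)+d_k=Me_k+d_k. \tag{2}$$
Agent $f\in\{1,\dots,m\}$ controls $x_k^f$ and observes $g_k^f$.

A *protocol* makes each $x_k^f$ a measurable function of $k$, of $g_0^f,\dots,g_{k-1}^f$, and of a common random seed independent of the chain and the noise. The algorithm of [1],
$$x_{k+1}=x_k-\mu g_k, \tag{3}$$
is a protocol.

**Assumption 1.** The chain $\alpha_k$ has $s\ge2$ states and transition matrix $P=I+\varepsilon Q$. Here $Q=[q^{ij}]$ is an irreducible generator with stationary law $\nu$.

**Assumption 2.** The vectors $d_k$ are i.i.d. and independent of the chain, with mean zero and finite covariance $\Sigma^d\ne0$. Their coordinates may be dependent. Put $\sigma^2=\max_f\Sigma^d_{ff}$.

**Assumption 3.** The graph of nonzero entries of $M$ is connected. For each $f$, the numbers $b^f(1),\dots,b^f(s)$ are distinct, and so are $x^{*,f}(1),\dots,x^{*,f}(s)$.

**Remark 1.** Assumptions 1 and 2 are those of [1], with trivial cases excluded. Since $B$ and $M^{-1}B$ have no zero row, the distinctness in Assumption 3 holds for Lebesgue-almost every choice of loads.

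### 2.2 The cost of a switch

Let $D_f(\theta)\in[0,\infty]$ be the Kullback–Leibler divergence of the law of $\theta+d_0^f$ from that of $d_0^f$.

**Definition 1.** A *plan* for a jump $\Delta\in\mathbb R^m$ consists of durations $t_1,\dots,t_p>0$, displacements $v_1,\dots,v_p\in\mathbb R^m$ and waking indices $w_f\in\{1,\dots,p\}$. For every $f$ it must satisfy
$$v_l^f=0\ \ (l\le w_f),\qquad \sum_{l\le w_f}t_l\,D_f\big([M(v_l-\Delta)]^f\big)\ge1. \tag{4}$$
Its cost is $\sum_l t_l\|v_l-\Delta\|^2$. Let $\Phi(\Delta)$ be the infimum of the costs, and put
$$\Gamma=\sum_{i\ne j}\nu_iq^{ij}\,\Phi(\Delta^{ij}),\qquad \Delta^{ij}=x^*(j)-x^*(i). \tag{5}$$

Time in a plan is measured in units of $L$ steps. An agent stays at its old optimum until its own observations carry $L$ nats of evidence. After that it may move so as to wake others. Under Assumption 3, one long stage with $v_1=0$ is a plan, so $\Gamma<\infty$.

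## 3 Distributed optimization algorithm

The protocol $\mathcal P_K$ has an integer parameter $K$, and we put $\delta=1/K$. It uses $M$, $\varepsilon$, the marginal noise laws and a bound $\beta\ge\max_{f,i}|x^{*,f}(i)|$. It does not use $s$, $Q$ or the loads.

Let $\phi=\arctan$ and $\bar\phi_f(\theta)=\mathbb E\phi(\theta+d_0^f)$. The derivative of $\bar\phi_f$ is continuous and lies in $(0,1]$. Time is cut into *slots* of $W=\lceil L^2\rceil$ steps.

### 3.1 Schedules

Let $\Psi_f$ consist of the bounded, continuous, piecewise linear functions with finitely many rational vertices, each shifted by a constant so that $\mathbb Ee^{\psi(d_0^f)}=1$.

A *schedule* consists of rational $t_l>0$ and $v_l$, distinct indices $w_f\ge1$ with maximum $p$, and tests $\psi_l^f\in\Psi_f$. We require $v_l^f=0$ for $l\le w_f$. Its cost is defined as for a plan, and its certified information is
$$I_f(\Delta)=\sum_{l\le w_f}t_l\,\mathbb E\psi_l^f\big([M(v_l-\Delta)]^f+d_0^f\big).$$

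Enumerate the schedules and keep the first $K$ as a *library*. When a schedule is executed, stage $l$ lasts $\lceil t_lL\rceil$ steps. Let $H=O(L)$ bound the total length of every schedule in the library.

### 3.2 Polls

Apart from the beacons defined next, all outputs will be bounded in terms of $\beta$ and the library. Let $G$ bound $|(Me_k)^f|$ when no beacon is sent. Choose $X$ with $|M_{ff'}|X\ge2G+4\sigma$ for every nonzero entry of $M$.

A *poll* has $m$ rounds of $m$ slots, and each agent owns one slot per round. Every agent holds a bit. If its bit is 1, it outputs the *beacon* $X$ in its own slots. It sets its bit to 1 if, in some slot, more than half of its observations exceed $G+2\sigma$ in absolute value.

Call a slot *noisy* if, for some $f$, at least half of the $|d_t^f|$ are at least $2\sigma$. By the Chebyshev and Hoeffding inequalities this has probability at most $me^{-W/8}$. In any other slot, a beacon is heard by all neighbors of its sender, and nothing is heard without a beacon. Hence a poll without noisy slots gives every agent the logical OR of the initial bits. If all bits are 0, it does not affect the outputs.

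### 3.3 Start-up

All agents output 0 for $N=\lceil\varepsilon^{-2}\rceil$ slots. The *signature* of a slot is the vector of slot averages of $\phi(g_t^f)$, rounded to multiples of $\varepsilon$. The agents share all signatures bit by bit through polls, outputting 0 between beacons. This takes $O(\varepsilon^{-2}L^3)$ steps.

Distances between signatures are taken in the maximum norm. A slot is *popular* if at least $\varepsilon^{1/2}N$ slots have signatures within $2L^{-1/4}$ of its own. Link popular slots whose signatures are within $6L^{-1/4}$, and call the connected components *labels*.

For each label $i$, obtain $\hat b^f(i)$ by applying $\bar\phi_f^{-1}$ to the $f$th coordinate of its average signature. Let $\hat x(i)$ be $-M^{-1}\hat b(i)$, with coordinates clipped to $[-\beta,\beta]$.

For each ordered pair of distinct labels put $\hat\Delta=\hat x(j)-\hat x(i)$. Among the library schedules with $\min_fI_f(\hat\Delta)>1+2\delta$, select the cheapest for $\hat\Delta$. Ties are broken by a fixed rule. An agent for which some step is undefined outputs 0 forever.

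For the schedule selected for $(i,j)$ we use the following notation.

- $T$ is its length in steps, and $T_f$ is the length of its first $w_f$ stages.
- $v(u)$ and $\psi^f_{(u)}$ are its displacement and test at step $u=0,\dots,T-1$. We put $v(u)=\hat\Delta$ for $u\ge T$.
- $\theta^f(u)=[M(v(u)-\hat\Delta)]^f$ for $u\ge0$, and $\theta^f(u)=0$ for $u<0$.
- $\gamma_f=\frac23+\frac{r}{4m}$, where $f$ is the $r$th agent to wake.

### 3.4 Tracking

The remaining time is divided into *frames*. A frame consists of $4m+1$ watch slots, one poll, and one final slot.

Each agent holds a label, which is arbitrary at first. An agent with label $i$ *rests*, meaning that it outputs $\hat x^f(i)$, unless a rule below applies. It is *armed* if it is unflagged, has rested for the last $2H$ steps, and has not alarmed in the current frame.

**Rule 1 (switching).** At time $k$, an armed agent with label $i$ alarms for $j\neq i$ if the schedule of $(i,j)$ passes both tests
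$$\sum_{r=1}^{T_f}\psi^f_{(T_f-r)}(g^f_{k-r})\ge(1+\delta)L, \tag{6}$$
$$\max_{r'\le H}\Big|\sum_{r=1}^{r'}\big[\phi(g^f_{k-r})-\bar\phi_f(\theta^f(T_f-r))\big]\Big|\le L^{\gamma_f}. \tag{7}$$
If several $j$ pass, it takes the first. Starting at time $k$, it *runs* through the outputs $\hat x^f(i)+v^f(u)$ for $u=T_f,\dots,T-1$. It then rests with label $j$.

**Rule 2 (reset).** An agent becomes *flagged* if its average of $\phi(g_t^f)$ over a watch slot differs from $\bar\phi_f(0)$ by more than $L^{-1/4}$. The flags serve as the bits of the poll. A flagged agent abandons any run and outputs 0, except for beacons. At the end of the frame it adopts the label $i$ for which $\bar\phi_f(\hat b^f(i))$ is nearest to its final-slot average of $\phi(g_t^f)$, and clears its flag.

Test (6) makes false alarms rare. Test (7) identifies the new state and the switching time. Rule 2 repairs disagreements and costs nothing while no flag is raised.

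## 4 Fundamental tradeoff

Let $(\lambda_r,z_r)$ be orthonormal eigenpairs of $M$. Put $h_r(i)=z_r^{\mathrm T}x^*(i)$ and $\langle h,h'\rangle=\sum_i\nu_ih(i)h'(i)$.

**Theorem 1.** Let Assumptions 1 and 2 hold, let $x^*(\cdot)$ be nonconstant, and let $0<\mu<2/\lambda_{\max}$. From any square-integrable initial value, algorithm (3) satisfies
$$\lim_{k\to\infty}\mathbb E\|e_k\|^2=\sum_{r=1}^m\frac{\mu\lambda_r^{-1}z_r^{\mathrm T}\Sigma^dz_r+2\varepsilon\big\langle h_r,-Q[\mu\lambda_rI-(1-\mu\lambda_r)\varepsilon Q]^{-1}h_r\big\rangle}{2-\mu\lambda_r}. \tag{8}$$
For $\mu\le1/(2\lambda_{\max})$ this lies between two positive constant multiples of $\mu+\varepsilon/(\mu+\varepsilon)$. Its infimum over $\mu$ has order $\sqrt\varepsilon$.

**Remark 2.** At $\mu=\varepsilon$ the error stays bounded away from zero, so (1) is false. The faulty step is (B17) of [1]. In stationarity its left side has mean zero, while its right side has a negative mean of order $\varepsilon$.

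## 5 Convergence analysis

### 5.1 Mean-square optimization error bound

**Theorem 2.** Let Assumptions 1–3 hold and let $\eta>0$. For all sufficiently large $K$, the protocol $\mathcal P_K$ satisfies
$$\limsup_{\varepsilon\to0}\ \sup_{k\ge\varepsilon^{-2}L^4}\frac{\mathbb E\|e_k\|^2}{\varepsilon\log(1/\varepsilon)}\le\Gamma+\eta. \tag{9}$$

The required $K$ may depend on the loads and on $Q$.

### 5.2 Optimality

**Assumption 4.** Each $d_0^f$ has a positive density $p_f$ such that $\log p_f(z)+a_fz^2$ is Lipschitz for some $a_f\ge0$.

**Theorem 3.** Under Assumptions 1–4 we have $\Gamma>0$. Every protocol, including one designed with full knowledge of the model, satisfies
$$\liminf_{N\to\infty}\frac1N\sum_{k<N}\mathbb E\|e_k\|^2\ge(1-CL^{-1/3})\,\Gamma\,\varepsilon\log(1/\varepsilon), \tag{10}$$
where $C$ does not depend on the protocol. Consequently, the optimal long-run error is $(\Gamma+o(1))\varepsilon\log(1/\varepsilon)$.

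Under these assumptions, no protocol attains the order $\varepsilon$ claimed in [1]. Since $\Gamma$ involves only the noise marginals, dependence between the agents' noises has no first-order effect.

### 5.3 Gaussian noise

**Theorem 4.** Let Assumption 3 hold, let $d_0^f\sim N(0,\sigma_f^2)$ with $\sigma_f>0$, and let $\Delta=\Delta^{ij}$. For an ordering $f_1,\dots,f_m$ of the agents, let $V_r$ be the span of $\Delta$ and the coordinate vectors of $f_1,\dots,f_{r-1}$. Then $\Phi(\Delta)$ is the minimum over all orderings of
$$\min\Big\{\sum_r\operatorname{tr}Y_r:\ Y_r\succeq0,\ \operatorname{range}Y_r\subseteq V_r,\ \sum_{r'\le r}(MY_{r'}M)_{f_rf_r}\ge2\sigma_{f_r}^2\ \text{ for all }r\Big\}. \tag{11}$$
If every $\sigma_f$ equals $\sigma$, then
$$2\sigma^2m/\lambda_{\max}^2\le\Phi(\Delta)\le2\sigma^2m/\lambda_{\min}^2. \tag{12}$$

**Remark 3.** For $N(0,\sigma^2I)$ noise, the centralized expression of [4] has $2\sigma^2\|\Delta\|^2/\|M\Delta\|^2\le2\sigma^2/\lambda_{\min}^2$ in place of $\Phi(\Delta)$. When $M$ has bounded condition number, the absence of a side channel therefore multiplies the constant by a factor of order $m$.

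## 6 Examples

### 6.1 Two lines

Take $m=2$ and Gaussian noise with equal variances. Put $(y_1,y_2)^{\mathrm T}=M\Delta$ and suppose $|y_1|\ge|y_2|$.

In (11) we have $Y_1=t\Delta\Delta^{\mathrm T}$ and $V_2=\mathbb R^2$. Agent 1 may be taken to wake first, which needs $t\ge2\sigma^2/y_1^2$. By the Cauchy–Schwarz inequality, agent 2 obtains its remaining evidence most cheaply from an error proportional to $(M_{21},M_{22})$. Hence
$$\Phi(\Delta)=2\sigma^2\left[\frac{\|\Delta\|^2}{y_1^2}+\frac{1-y_2^2/y_1^2}{M_{21}^2+M_{22}^2}\right].$$

Agent 1 thus keeps a deliberate error after it has learned the new state. Moving straight to its new optimum would replace the last denominator by $M_{22}^2$. This is strictly worse when $|y_1|>|y_2|$.

### 6.2 The trolleybus network

In the five-line example of [1],
$$b(1)=-b(2)=-100\,(1,1,2,1,1),\qquad b(3)=-100\,(2,2,-3,2,2).$$
The corresponding optima are
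$$x^*(1)=-x^*(2)\approx(137.8,\,5.2,\,225.5,\,195.0,\,125.0),$$
$$x^*(3)\approx(107.5,\,180.8,\,-122.9,\,85.8,\,121.1).$$
Assumption 3 holds and the noise is Gaussian, so Theorems 1–4 apply.

## 7 Concluding remarks

Under Assumptions 1–4, the optimal error with local noisy gradients is $(\Gamma+o(1))\varepsilon\log(1/\varepsilon)$, whereas constant-step gradient descent attains only order $\sqrt\varepsilon$. The results are asymptotic for a fixed network, and the protocol is not tuned for moderate $\varepsilon$. Nongeneric loads, unknown noise laws and a shorter start-up are not treated here.

## Appendix A Proof of Theorem 1

Fix $r$ and write $a=\mu\lambda_r$ and $h=h_r$. Since $|1-a|<1$, the initial condition is forgotten and we may compute in stationarity.

The coordinate $z_r^{\mathrm T}x_k$ is the sum of two independent parts. The noise part has mean zero and variance $\mu z_r^{\mathrm T}\Sigma^dz_r/(\lambda_r(2-a))$. The signal part obeys $y_{k+1}=(1-a)y_k+ah(\alpha_k)$. Therefore
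$$\chi:=\mathbb E[y_kh(\alpha_k)]=\langle h,aP(I-(1-a)P)^{-1}h\rangle,\qquad \mathbb Ey_k^2=\frac{a\langle h,h\rangle+2(1-a)\chi}{2-a}.$$
It follows that
$$\mathbb E(y_k-h(\alpha_k))^2=\frac{2(\langle h,h\rangle-\chi)}{2-a}=\frac{2\langle h,(I-P)(I-(1-a)P)^{-1}h\rangle}{2-a}.$$
Substituting $P=I+\varepsilon Q$ and summing over $r$ gives (8).

Now let $a\le1/2$ and $a'=(1-a)\varepsilon$. Centering $h$ under $\nu$ does not change (8), and then $\xi=(aI-a'Q)^{-1}h$ is centered too. By irreducibility, $\langle\xi,-Q\xi\rangle\asymp\langle Q\xi,Q\xi\rangle\asymp\langle\xi,\xi\rangle$. Expanding $h=a\xi-a'Q\xi$ gives
$$\langle h,-Q\xi\rangle\asymp(a+a')\langle\xi,\xi\rangle,\qquad \langle h,h\rangle\asymp(a+a')^2\langle\xi,\xi\rangle.$$
Some $h_r$ is nonconstant, so (8) has order $\mu+\varepsilon/(\mu+\varepsilon)$. For $\mu>1/(2\lambda_{\max})$, the noise part alone is bounded below by a positive constant. Minimizing over $\mu$ gives order $\sqrt\varepsilon$. ∎

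## Appendix B Proof of Theorem 2

Constants may depend on $K$. Since $P^{\lceil1/\varepsilon\rceil}\to e^Q$, which has positive entries, Doeblin's argument gives
$$|P^t(i,j)-\nu_j|\le Ce^{-c\varepsilon t}. \tag{B1}$$

**Lemma B1.** For each $\Delta=\Delta^{ij}$ and $\eta'>0$, some schedule has $\min_fI_f(\Delta)>1$ and cost below $\Phi(\Delta)+\eta'$.

*Proof.* Take a nearly optimal plan and enlarge its durations slightly, so that the inequalities in (4) are strict. Delete the stages after the last waking index. If several agents share an index, insert short copies of that stage and give these agents distinct indices among the copies.

The Donsker–Varadhan formula [13, Lemma 1.4.3] states that $D_f(\theta)$ is the supremum of $\mathbb E\psi(\theta+d_0^f)-\log\mathbb Ee^{\psi(d_0^f)}$ over bounded continuous $\psi$. By bounded pointwise approximation, $\Psi_f$ suffices. Choose tests with $I_f(\Delta)>1$ for all $f$. Finally, make the data rational by continuity, keeping the zero entries. ∎

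**Lemma B2.** With probability $1-O(\varepsilon)$, all agents obtain the same table, its labels correspond bijectively to the states, $\|\hat b(i)-b(i)\|\le C\varepsilon^{3/4}$, and $\|\hat x(i)-x^*(i)\|\le\varepsilon^{1/2}$ for all $i$.

*Proof.* Let $\bar c(i)=(\bar\phi_f(b^f(i)))_f$. These vectors are distinct. Each of the following holds with probability $1-O(\varepsilon)$.

- No slot of the start-up polls is noisy.
- At most $\varepsilon^{3/4}N$ of the first $N$ slots contain a switch. Indeed, the number of switches is dominated by a binomial variable with mean $O(\varepsilon WN)$.
- Each state occupies at least $cN$ switch-free slots. By (B1), its occupation fraction has mean $\nu_i+o(1)$ and variance $O(1/(\varepsilon NW))$. Apply Chebyshev's inequality and the previous item.
- Every switch-free slot of state $i$ has signature within $L^{-1/4}$ of $\bar c(i)$, and the average of these signatures is within $\varepsilon^{3/4}$ of $\bar c(i)$. This is Hoeffding's inequality, conditionally on the chain.

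On these events every switch-free slot is popular, and every popular signature is within $3L^{-1/4}$ of some $\bar c(i)$. So the labels correspond to the states. Label $i$ contains all switch-free slots of state $i$ and at most $\varepsilon^{3/4}N$ others. Its average signature is therefore $\bar c(i)+O(\varepsilon^{3/4})$. The functions $\bar\phi_f^{-1}$ are locally Lipschitz, which proves the estimates. ∎

Condition on a start-up as in Lemma B2. Cost and certified information are continuous in $\Delta$. By Lemma B1, for fixed large $K$ and small $\varepsilon$, a schedule is selected for every pair, and its cost for $\Delta^{ij}$ is at most $\Phi(\Delta^{ij})+2\eta'$.

Let $\mathcal F_t$ be generated by the whole chain and by the noise before time $t$. A *fault* is any of the following.

- (F1) A noisy slot.
- (F2) A slot in which $|\sum_t[\phi(g_t^f)-\bar\phi_f((Me_t)^f)]|>WL^{-1/4}/2$ for some $f$.
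- (F3) A time $k$ at which some test (6) passes although $\|e_t\|\le\varepsilon^{1/2}$ for all $t\in[k-H,k)$.

By Azuma's inequality, (F2) has probability $O(e^{-cL^{3/2}})$ per slot. The tests are bounded and Lipschitz, so $\mathbb E[e^{\psi(g_t^f)}\mid\mathcal F_t]\le1+C\varepsilon^{1/2}$ whenever $\|e_t\|\le\varepsilon^{1/2}$. Apply Markov's inequality to the product of the factors $e^{\psi(g_t^f)}\mathbf 1\{\|e_t\|\le\varepsilon^{1/2}\}$. This bounds the probability of (F3) by $C\varepsilon^{1+\delta}$ per step.

Thus, given the chain, a frame contains a fault with probability $O(L^2\varepsilon^{1+\delta})$. Call a frame *clean* if it contains no fault and no switch.

**Lemma B3.** Whatever happened before, from the end of a clean frame until the next switch or fault, all agents rest with the correct label.

*Proof.* Suppose that some agent is flagged during the watch slots. The poll then flags everyone, so $x=0$ in the final slot. By Assumption 3 and the absence of (F2), everyone adopts the correct label. No agent is armed during the next $2H$ steps.

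Suppose instead that nobody is flagged in the watch slots. Then nobody is flagged in the poll. Each agent has at most two runs meeting the frame. Each run, including its label change, meets at most two slots. Hence in some watch slot all agents rest with constant labels. If one of these labels were wrong, Assumption 3 would give $\|e_t\|\ge c$. Some coordinate of $Me_t$ would then be bounded away from zero throughout the slot, and its agent would be flagged. So all labels are correct in that slot, and its length exceeds $H$.

In either case, a first subsequent alarm would be a fault (F3), and a first subsequent flag would require (F1) or (F2). ∎

**Lemma B4.** Suppose that the chain jumps from $\alpha_{\tau-1}=i$ to $\alpha_\tau=j$ after two clean frames, with no switch or fault in between. There is an event $\mathcal G_\tau$, with probability at least $1-CL^2e^{-cL^{1/3}}$ given the chain, on which the following holds until the next switch or fault. No flag is raised, and each agent $f$ alarms exactly once, for $j$, at a time in
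$$[\tau+T_f-C_1L^{\gamma_f},\ \tau+T_f].$$

*Proof.* Let $\mathcal G_\tau$ be the event that
$$\Big|\sum_{t\in J}\big(\varphi(g_t^f)-\mathbb E[\varphi(g_t^f)\mid\mathcal F_t]\big)\Big|\le L^{2/3}$$
for all agents $f$, all intervals $J\subseteq[\tau-H,\tau+H]$, and all $\varphi$ among $\phi$ and the library tests. Azuma's inequality gives the probability bound.

Put $\kappa_{j'}=\bar\phi_f(\hat b^f(j')-\hat b^f(i))-\bar\phi_f(0)$. Since $v_1=0$, the profile tested in (7) for $j'$ equals $\bar\phi_f(0)+\kappa_{j'}$ on its first stage, up to $O(\varepsilon^{1/2})$. This stage lasts at least $c_1L$ steps. By Assumption 3, the $\kappa_{j'}$ with $j'\ne i$ differ from zero and from each other by at least some $\kappa_0>0$. Set $C_1=3/\kappa_0$.

We first consider times before any flag is raised. By Lemma B3, all agents are armed at time $\tau$, and each stays armed until it alarms. A *violation* is a first alarm for a wrong state, a first alarm before the stated interval, or the absence of an alarm by the end of that interval. Suppose that the earliest violation is by agent $f$ at time $k=\tau+u$. Then $1\le u\le T_f$.

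Agents that wake after $f$ have not alarmed before $k$, because their waking times exceed $T_f$ by at least $cL$. Agents that wake before $f$ follow the schedule advanced by at most $C_1L^{\gamma_f-1/(4m)}$ steps. The number of stages is bounded. Hence $(Me_t)^f=\theta^f(t-\tau)+O(\varepsilon^{1/2})$ for all but $o(L^{\gamma_f})$ times $t\in[k-H,k)$. For every interval $J\subseteq[1,H]$ of lags it follows that
$$\sum_{r\in J}\phi(g^f_{k-r})=\sum_{r\in J}\bar\phi_f(\theta^f(u-r))+o(L^{\gamma_f}). \tag{B2}$$

If $u=T_f$, then (7) holds for $j$. By the same reasoning, the left side of (6) equals $LI_f(\hat\Delta)+o(L)$, so (6) holds too. The violation is therefore not a missing alarm.

So (7) holds at time $k$ for some $j'$. Let $T'$ and $\gamma'$ be the waking time and exponent of $f$ in the schedule of $(i,j')$. Test (7) bounds the discrepancy on every interval of lags by $2L^{\gamma'}$.

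- If $u<T'$, consider the lags in $(\max\{u,T'-c_1L\},T']$. There the profile in (B2) is $\bar\phi_f(0)$, while the tested profile is in its first stage.
- If $u>T'$, consider the lags in $(\max\{T',u-c_1L\},u]$. There the roles are exchanged.

In both cases,
$$\kappa_0\min\{|u-T'|,\lfloor c_1L\rfloor\}\le2L^{\gamma'}+o(L^{\gamma_f}).$$
For $j'=j$ this gives $u\ge T_f-C_1L^{\gamma_f}$, so the alarm is not a violation. For $j'\ne j$ it gives $|u-T'|=o(L)$. At least $c_1L/2$ consecutive lags then lie in the first stage of both profiles. Their discrepancy is at least $\kappa_0c_1L/2-o(L)$, contradicting (7). Thus no violation occurs.

All runs end between times $\tau$ and $\tau+H$. No agent is armed again before $\tau+2H$, and a later alarm would be a fault (F3).

Finally, before a first flag, $\|e_t\|$ exceeds $\varepsilon^{1/2}$ during at most $H$ steps. Every watch-slot average therefore differs from $\bar\phi_f(0)$ by at most
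$$L^{-1/4}/2+O(H/W)+O(\varepsilon^{1/2})<L^{-1/4}.$$
A poll with all bits zero raises no flag either. So no flag is raised. ∎

*Proof of Theorem 2.* Outputs are always bounded, so a failed start-up contributes $O(\varepsilon)$.

Fix $k\ge\varepsilon^{-2}L^4$, and consider the five frames ending with the one that contains $k$. Two or more switches in these frames contribute $O(\varepsilon^2L^4)$. A fault contributes $O(L^2\varepsilon^{1+\delta})$. Exclude both.

If no switch occurs in the last three frames up to time $k$, Lemma B3 gives $\|e_k\|^2\le\varepsilon$. Otherwise a single switch $i\to j$ occurs at a time $\tau=k-u$, and Lemma B4 applies. By (B1), such a switch has probability at most $(\nu_i+o(1))\varepsilon q^{ij}$ for each $u$. The events $\mathcal G_\tau^c$ contribute $O(\varepsilon L^4e^{-cL^{1/3}})$ in total.

On $\mathcal G_\tau$ we have $\|e_k\|^2\le\varepsilon$ for $u\ge T$. For $u<T$ we have
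$$\|e_k\|^2\le\|v(u)-\Delta^{ij}\|^2+C\varepsilon^{1/2},$$
except for the $O(L^{11/12})$ values of $u$ that lie within $C_1L^{11/12}$ of the end of a stage. Summing over $u,i,j$ yields
$$\mathbb E\|e_k\|^2\le\varepsilon L\sum_{i\ne j}\nu_iq^{ij}\big(\Phi(\Delta^{ij})+2\eta'\big)+o(\varepsilon L),$$
uniformly in $k$. Taking $\eta'$ small proves (9). ∎

## Appendix C Proof of Theorem 3

**Step 1: likelihood ratios.** Put $Z_f(\theta)=\log\big(p_f(d^f)/p_f(d^f+\theta)\big)$, where $d$ has the noise law. Its mean is $D_f(\theta)$.

By Assumption 4, $Z_f(\theta)$ equals $a_f(2\theta d^f+\theta^2)$ plus a term that is bounded by $C|\theta|$ and Lipschitz in $\theta$. If $a_f>0$, then $d^f$ is sub-Gaussian. Hoeffding's lemma and the Cauchy–Schwarz inequality therefore give, for all real $\lambda,\theta,\theta'$,
$$\mathbb Ee^{\lambda(Z_f(\theta)-D_f(\theta))}\le e^{C\lambda^2\theta^2},\qquad \operatorname{Var}Z_f(\theta)\le C\theta^2, \tag{C1}$$
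$$|D_f(\theta)-D_f(\theta')|\le C(1+|\theta|+|\theta'|)\,|\theta-\theta'|. \tag{C2}$$
Since $\mathbb Ee^{-Z_f(\theta)}=1$, taking $\lambda=-1$ gives $D_f(\theta)\le C\theta^2$. By (4), every plan then costs at least $c$, so $\Gamma>0$.

**Step 2: typical windows.** Let $W=\lceil L^2\rceil$, and define
$$\Xi_\tau=\sum_{k=\tau}^{\tau+W-1}\|e_k\|^2,\qquad \mathcal A_\tau^{ij}=\{\alpha_{\tau-1}=i,\ \alpha_\tau=\dots=\alpha_{\tau+W-1}=j\}.$$
We may assume that the liminf in (10) is below $\varepsilon L^2$. Let $N\to\infty$ along a sequence attaining it.

For large $\tau$ we have $\mathbb P(\mathcal A_\tau^{ii})\ge\nu_i/2$. Moreover, $\sum_{\tau\le N-W}\mathbb E\Xi_\tau\le CN\varepsilon L^4$. Hence all but $O(N/L)$ times $\tau\le N-W$ satisfy
$$\mathbb E[\Xi_\tau\mid\mathcal A_\tau^{ii}]\le\varepsilon L^5\quad\text{for every }i. \tag{C3}$$

Fix such a $\tau$ and a pair $i\ne j$ with $q^{ij}>0$. Write $\mathbb P_0$ and $\mathbb P_1$ for the laws given $\mathcal A_\tau^{ii}$ and $\mathcal A_\tau^{ij}$. The *past* consists of the seed, and of the chain and noise before $\tau$. By the Markov property it has the same law under both. We use the filtration in which time $k$ reveals the past and $d_\tau,\dots,d_{k-1}$, so that $x_k$ is known at time $k$.

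Let $\rho=L^{-3}$. Let $\zeta_f$ be the first $k\in[\tau,\tau+W)$ with $|x_k^f-x^{*,f}(i)|>\rho$, or $\infty$ if there is none. Put $\zeta=\min_f\zeta_f$. By (C3) and Markov's inequality, $\mathbb P_0(\zeta<\infty)\le\varepsilon L^{11}$.

**Step 3: an agent moves only after receiving evidence.** Fix $f$. Under either law put
$$\theta_k=(Me_k)^f,\qquad \Lambda_k=\sum_{t=\tau}^{k-1}\log\frac{p_f(g_t^f-\theta_t)}{p_f(g_t^f)}.$$
The process $e^{-\Lambda_k}$ is a positive martingale with mean one.

Reweight either law by $e^{-\Lambda_{\tau+W}}$. Under the new law, the observations $g_t^f$ in the window are i.i.d. with density $p_f$ and independent of the past. The event $\{\zeta_f<\infty\}$ depends only on the past and these observations. It therefore has the same probability $\pi_f$ under the two reweighted laws.

Under $\mathbb P_0$ we have $|\theta_t|\le C\rho$ for $t<\zeta$. Optional stopping, Hölder's inequality and (C1) give
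$$\pi_f\le\mathbb E_0[e^{-\Lambda_\zeta};\zeta<\infty]\le\big(\mathbb E_0e^{-L\Lambda_{\zeta\wedge(\tau+W)}}\big)^{1/L}(\varepsilon L^{11})^{1-1/L}\le Ce^{CLW\rho^2}\varepsilon L^{11}\le C\varepsilon L^{11}.$$
Undoing the reweighting of $\mathbb P_1$ yields
$$\mathbb P_1\big(\zeta_f<\infty,\ \Lambda_{\zeta_f}\le L-12\log L\big)\le\varepsilon^{-1}L^{-12}\pi_f\le C/L. \tag{C4}$$

Write $\Phi=\Phi(\Delta^{ij})$. Under $\mathbb P_1$, the process $\Lambda_k-\sum_{t=\tau}^{k-1}D_f(\theta_t)$ is a martingale. Discard its increments from the first $t$ at which $\sum_{t'=\tau}^t\|e_{t'}\|^2>\Phi L$. This truncation is predictable, and by (C1) the truncated martingale has variance $O(L)$. Doob's inequality gives
$$\mathbb P_1\Big(\Xi_\tau\le\Phi L,\ \max_k\Big|\Lambda_k-\sum_{t=\tau}^{k-1}D_f(\theta_t)\Big|>L^{2/3}\Big)\le CL^{-1/3}. \tag{C5}$$

**Step 4: the trajectory defines a plan.** If $\Xi_\tau\le\Phi L$, then every $\zeta_f$ is finite. Otherwise, by Assumption 3, some coordinate of $e_k$ would be bounded away from zero for $W$ steps.

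Combine (C4) and (C5) over all $f$. With $\mathbb P_1$-probability $1-O(L^{-1/3})$, either $\Xi_\tau>\Phi L$ or
$$\sum_{k=\tau}^{\zeta_f-1}D_f\big((Me_k)^f\big)\ge L-2L^{2/3}\quad\text{for all }f.$$
Suppose that the latter holds and $\Xi_\tau\le\Phi L$. Define $v_k^f=0$ for $k<\zeta_f$, and $v_k^f=x_k^f-x^{*,f}(i)$ for $k\ge\zeta_f$. Then
$$\|v_k-\Delta^{ij}-e_k\|\le\sqrt m\,\rho,\qquad \|e_k\|\le C\sqrt L.$$
By (C2), replacing $e_k$ with $v_k-\Delta^{ij}$ changes each information sum by $O(W\sqrt L\rho)=o(1)$. The same bound holds for the cost.

Thus the $W$ displacements $v_k$, each with duration $1/(L-3L^{2/3})$, form a plan with $w_f=\zeta_f-\tau$. Its cost is at least $\Phi$, so $\Xi_\tau\ge(L-3L^{2/3})\Phi-1$. Consequently,
$$\mathbb E[\Xi_\tau\mid\mathcal A_\tau^{ij}]\ge(1-CL^{-1/3})\,\Phi(\Delta^{ij})\,L.$$

**Step 5: summation.** Along any path, the windows belonging to realized events $\mathcal A_\tau^{ij}$ with $i\ne j$ are disjoint. Hence
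$$\sum_{k<N}\mathbb E\|e_k\|^2\ge\sum_{\tau\le N-W}\ \sum_{i\ne j}\mathbb E[\Xi_\tau;\mathcal A_\tau^{ij}].$$
For large $\tau$ we have $\mathbb P(\mathcal A_\tau^{ij})\ge(1-C\varepsilon W)\nu_i\varepsilon q^{ij}$. Restricting the sum to the times satisfying (C3) proves (10). The last assertion follows from (10) and Theorem 2. ∎

## Appendix D Proof of Theorem 4

Here $D_f(\theta)=\theta^2/(2\sigma_f^2)$. Given a plan, order the agents by waking index and put $w_{f_0}=0$. The matrices
$$Y_r=\sum_{w_{f_{r-1}}<l\le w_{f_r}}t_l(v_l-\Delta)(v_l-\Delta)^{\mathrm T}$$
are feasible for (11), and their total trace is at most the cost of the plan.

Conversely, write each feasible $Y_r$ as a nonempty finite sum of terms $zz^{\mathrm T}$. Here $z=y-a\Delta$, with $y$ supported on $f_1,\dots,f_{r-1}$. After an arbitrarily small perturbation we may assume $a\ne0$. Such a term is realized by a stage of duration $a^2$ and displacement $y/a$. Arrange the stages in order of $r$, let $f_r$ wake after the $r$th group, and enlarge the durations slightly to restore (4). This proves (11).

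For the lower bound in (12), sum the constraints (4) over $f$:
$$2\sigma^2m\le\sum_lt_l\|M(v_l-\Delta)\|^2\le\lambda_{\max}^2\sum_lt_l\|v_l-\Delta\|^2.$$

For the upper bound, wake each agent as soon as its information reaches 1, and keep $v^f=\Delta^f$ from then on. At each stage the error $z=v_l-\Delta$ is nonzero and supported on the set $U$ of sleeping agents. Since
$$\lambda_{\min}\|z\|^2\le z^{\mathrm T}Mz\le\|z\|\,\|(Mz)_U\|,$$
the sleeping agents together gain information at rate at least $\lambda_{\min}^2\|z\|^2/(2\sigma^2)$. They gain exactly $m$ units in total, so the cost is at most $2\sigma^2m/\lambda_{\min}^2$. ∎
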